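# Dynamic Power Allocation with Tracking Error Logarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A system operator must divide the power of $R$ suppliers among $N$ users while costs and constraints change. It can query each user once per time step and must always dispatch a feasible allocation. Known tracking bounds grow at least like $\sqrt\kappa\,\Delta$, where $\kappa$ is the condition number and $\Delta$ is the drift of the optimal allocation. We give an always feasible algorithm with error $O(\min\{\sqrt\kappa,R\log\kappa\}\,\Delta)$, independent of $N$ and of the drift of the multipliers. Among deterministic algorithms this is optimal up to a factor $\log R$. For one supplier, the optimal deterministic error is $\Theta(\Delta\log\log\min\{N,\kappa\})$, and randomization gives expected error $O(\Delta)$ with no bound on the curvature.

## 1. Introduction

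When generation is volatile, a dispatch problem may change after every iteration of the method that solves it. Maros and Jaldén [1] showed that ADMM can follow the optimum in this regime while meeting the box and power balance constraints at all times. Their theorem rests on the radius

$$
\frac{\sqrt{\rho\Delta^2+\Delta_\lambda^2/\rho}}{\sqrt{1+\kappa^{-1/2}}-1},
$$

where $\rho$ is the penalty parameter and $\Delta_\lambda$ is the drift of the optimal multipliers. This radius is derived in a norm that weights allocations by $\sqrt\rho$, so the guarantee on the allocation is at best $2\sqrt\kappa\,\Delta$. Other analyses of running ADMM [2]–[4] also rest on a one-step contraction, and the tight contraction factor [5] does not improve the order $\sqrt\kappa$. The always feasible methods of [6], [7] treat static problems. Madden, Becker and Dall'Anese [8] obtain $O(\sqrt\kappa\,\Delta)$ by running an accelerated method on a temporarily frozen cost. They also prove a matching lower bound for gradient methods in infinite dimension.

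Like [1], we use a coordinating node, one local computation per user and time step, and a projection that secures feasibility. Unlike [1], we assume nothing about the multipliers, and we replace ADMM by a search over the $R$ prices. Our main result is that, for fixed $R$, the factor $\sqrt\kappa$ can be lowered to $\log\kappa$ however many users there are. For $R=1$ it can be lowered to $\log\log\kappa$. We prove that both orders are optimal for deterministic algorithms.

Freezing the cost is an idea from [8]. Price search is classical [9], as are weighted medians and scaling for static allocation [10], [11]. The difficulty here is that the previous prices may be useless. The search must restart from an approximate allocation and halve its Euclidean error without spending $\log N$ rounds. Lemmas 1 and 2 achieve this. The gap we find between deterministic and randomized algorithms resembles the one for parallel selection [12], [13], and our random thresholds are in the spirit of precision sampling [14]. The lower bounds use resisting oracles [15] and, for large $R$, a quadratic chain split between two parties [16], [17].

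## 2. Problem Formulation and Algorithms

Let $f_i^{[k]}:\mathbb R^R\to\mathbb R$ be the cost, or negative utility, of user $i$ at time $k$. The problem of [1] is

$$
\min_{p}\ \sum_{i=1}^N f_i^{[k]}(p_i)\quad\text{s.t.}\quad \underline p_i^{[k]}\le p_i\le\overline p_i^{[k]},\qquad\sum_{i=1}^Np_i=P^{[k]}. \tag{1}
$$

We write $\mathcal B^{[k]}$ for the product of the boxes, which are bounded, $\mathcal P^{[k]}$ for the feasible set, and $p^{\star[k]}$ for the solution. Norms are Euclidean, and $[\cdot]_{\mathcal P}$ is the projection onto $\mathcal P$.

At time $k$ the operator receives the constraint data, carries out one *round*, and dispatches $q^{[k]}$. In a round it sends each user $i$ a time $\tau\le k$ and a closed proper convex function $\psi$. The user answers with

$$
x=\operatorname{argmin}\,(f_i^{[\tau]}+\psi),\qquad f_i^{[\tau]}(x),\qquad\nabla f_i^{[\tau]}(x). \tag{2}
$$

This covers the ADMM steps of [1], with any penalty. We count rounds and do not restrict the operator's arithmetic.

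Our algorithms ask only for a gradient at a given point or for a best response to a price. They therefore exchange $O(R)$ numbers per user and time step, as in [1]. Each user must store one earlier cost function and its box.

**Algorithm 1: Feasible tracking with epochs of length $T$**

1. Choose $c^{(0)}\in\mathcal P^{[0]}$.
2. At the times $k=nT,\dots,nT+T-1$, dispatch $q^{[k]}=[c^{(n)}]_{\mathcal P^{[k]}}$.
3. Use the $T$ rounds at these times to *refine* $q^{[nT]}$ for the problem of time $nT$. Call the result $c^{(n+1)}$.

A refinement concerns one static problem, so we drop the time index. Its input is a feasible point $c$, whose error is $E=\|c-p^\star\|$. Put $f(p)=\sum_if_i(p_i)$ and define the dual function

$$
G(\nu)=\max_{p\in\mathcal B}\Big\{\nu^T\Big(\sum_ip_i-P\Big)-f(p)\Big\},\qquad\nu\in\mathbb R^R. \tag{3}
$$

The maximizer $x(\nu)$ consists of the users' best responses to $\nu$. One round yields $x(\nu)$, $G(\nu)$ and $\nabla G(\nu)=\sum_ix_i(\nu)-P$. Since the constraints are polyhedral, $G$ has a minimizer $\nu^\star$, with $G(\nu^\star)=-f(p^\star)$ and $x(\nu^\star)=p^\star$.

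For general $R$, the refinement is a cutting-plane method on the price region of Lemma 1. For $R=1$, it maintains a *bracket* $a\le p^\star\le b$ with $a,b\in\mathcal B$, and narrows it with the following two-round operation.

**Algorithm 2: $\mathrm{Cut}(z,w,\theta)$, for $z\in\mathcal B$ and $0<\theta<1$**

1. Each user reports $\gamma_i=f_i'(z_i)$ and is given the weight $w_i^2$.
2. The operator picks a weighted quantile $\nu$. The users with $\gamma_i\le\nu$ carry at least a fraction $\theta$ of the weight, and those with $\gamma_i\ge\nu$ carry at least $1-\theta$.
3. Each user reports $x_i(\nu)$.
4. If $\sum_ix_i(\nu)\ge P$, set $b\leftarrow\min\{b,x(\nu)\}$. Otherwise set $a\leftarrow\max\{a,x(\nu)\}$.

Let $K_j=2^{1+(3/2)^j}$, so that $K_0=4$ and $K_{j-1}^3=2K_j^2$.

**Algorithm 3: Bracket refinement, given $c,a,b$ and $J\ge0$**

1. For $j=J,\dots,1$, with $\theta=1/K_{j-1}$:
   - set $w=(b-c)_+$ and run $\mathrm{Cut}(c+\sqrt\theta\,w,\ w,\ \theta)$;
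   - set $w=(c-a)_+$ and run $\mathrm{Cut}(c-\sqrt\theta\,w,\ w,\ 1-\theta)$.
2. Run $\mathrm{Cut}\big((a+b)/2,\ b-a,\ 1/2\big)$ nine times, each time with the current bracket.
3. Return $(a+b)/2$.

## 3. Tracking Statement

We use three assumptions.

**Assumption 1 (Curvature).** Every $f_i^{[k]}$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient. The operator knows $\sigma$ and $L$, and $\kappa=L/\sigma$.

**Assumption 2 (Feasibility).** $\sum_i\underline p_i^{[k]}<P^{[k]}<\sum_i\overline p_i^{[k]}$ for all $k$.

**Assumption 3 (Primal drift).** $\|p^{\star[k+1]}-p^{\star[k]}\|\le\Delta$ for all $k$.

Assumptions 1 and 2 are those of [1], and its connectivity assumption is built into the notion of a round. Assumption 3 keeps only the primal half of the drift assumption of [1].

The main statement needs two lemmas. The first turns an approximate allocation into a region of prices, with constants that do not involve $N$.

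**Lemma 1.** *Under Assumptions 1 and 2, one round either certifies $c=p^\star$ or yields a convex body $\mathcal K\subset\mathbb R^R$ that contains $\nu^\star$ and satisfies*

$$
\|x(\nu)-c\|\le4\kappa^2E,\qquad G(\nu)-G(\nu^\star)\le10L\kappa^4E^2\qquad(\nu\in\mathcal K).
$$

*Proof.* A projected gradient step $c\mapsto c^+$ with step size $1/L$ contracts the distance to the constrained minimizer $\bar x$ by the factor $1-1/\kappa$. Hence

$$
\|c-\bar x\|\le\kappa\|c-c^+\|\le2\kappa\|c-\bar x\|. \tag{4}
$$

Query the users at $c$ and form

$$
m(p)=f(c)+\nabla f(c)^T(p-c)+\tfrac L2\|p-c\|^2 .
$$

Then $f\le m\le f+\frac L2\|\cdot-c\|^2$. Let $y$ minimize $m$ over $\mathcal P$, and put $r=\kappa\|y-c\|$. By (4), $E\le r\le2\kappa E$. If $r=0$, then $c=p^\star$.

Otherwise, let $\hat G$ be (3) with $m$ in place of $f$, and let $y(\nu)$ be its maximizer. Set

$$
\mathcal K=\{\nu:\hat G(\nu)\le-m(y)+Lr^2/2\}.
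$$

This set is closed and convex. It has interior points because $\min\hat G=-m(y)$, and it is bounded because Assumption 2 makes $\hat G$ coercive. It contains $\nu^\star$ because

$$
\hat G(\nu^\star)\le G(\nu^\star)=-f(p^\star)\le-m(p^\star)+LE^2/2\le-m(y)+Lr^2/2 .
$$

Let $\nu\in\mathcal K$. The function maximized in $\hat G(\nu)$ is $L$-strongly concave and equals $-m(y)$ at $y$. So $\|y(\nu)-y\|\le r$, and $\|y(\nu)-c\|\le2r$.

The point $y(\nu)$ is the projected gradient step from $c$ for minimizing $f(p)-\nu^T\sum_ip_i$ over $\mathcal B$. Thus (4) gives $\|x(\nu)-c\|\le2\kappa r\le4\kappa^2E$.

Finally, $G(\nu)\le\hat G(\nu)+\frac L2\|x(\nu)-c\|^2$ and $G(\nu^\star)\ge-f(y)\ge-m(y)$. Therefore

$$
G(\nu)-G(\nu^\star)\le Lr^2/2+2L\kappa^2r^2\le10L\kappa^4E^2.\qquad\square
$$

For $R=1$ and strictly convex differentiable costs, each $x_i(\cdot)$ is continuous and nondecreasing, and $x_i(f_i'(z_i))=z_i$ for $z\in\mathcal B$. In particular $x(\nu)$ and $p^\star$ are always comparable, so

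$$
\sum_ix_i(\nu)\ge P\iff x(\nu)\ge p^\star, \tag{5}
$$

and likewise with both inequalities reversed.

**Lemma 2.** *Let $R=1$, let the costs be strictly convex and differentiable, and let $r\ge E$. Suppose that $a,b$ is a bracket with $\|(b-c)_+\|\le K_Jr$ and $\|(c-a)_+\|\le K_Jr$. Then Algorithm 3 returns a point within $r/2$ of $p^\star$ in $4J+18$ rounds. It does not use $r$.*

*Proof.* By (5), every cut preserves the bracket, and no cut widens it. A cut that updates $b$ leaves $b_i\le z_i$ whenever $\gamma_i\ge\nu$. A cut that updates $a$ leaves $a_i\ge z_i$ whenever $\gamma_i\le\nu$.

Consider the first cut of pass $j$, and assume $\|w\|\le K_jr$.

- If $b$ is updated, entries carrying at least a fraction $1-\theta$ of $\|w\|^2$ shrink by the factor $\sqrt\theta$ or more. The new value of $\|(b-c)_+\|^2$ is at most $2\theta K_j^2r^2=K_{j-1}^2r^2$.
- If $a$ is updated, then $p_i^\star-c_i\ge\sqrt\theta\,w_i$ on entries carrying at least a fraction $\theta$ of $\|w\|^2$. So $E^2\ge\theta^2\|w\|^2$, and $\|w\|\le K_{j-1}r$ held already.

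The second cut is symmetric. By induction, both norms are at most $4r$ after step 1, so $\|b-a\|\le8r$.

Each cut in step 2 at least halves entries that carry at least half of $\|b-a\|^2$. It therefore multiplies $\|b-a\|^2$ by at most $5/8$. Since $(5/8)^9<1/64$, we end with $\|b-a\|\le r$, and the midpoint is within $r/2$ of $p^\star$. $\square$

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $r_0=\operatorname{diam}\mathcal B^{[0]}$. Every iterate of Algorithm 1 is feasible. In each of the cases (a)–(c) there is a deterministic refinement for which*

$$
\|q^{[k]}-p^{\star[k]}\|\le2^{-\lfloor k/T\rfloor}r_0+3T\Delta\qquad\text{for all }k. \tag{6}
$$

*(a) Assumption 1 holds, and*

$$T=\min\big\{\lceil4\sqrt\kappa\rceil,\ 1+\lceil11R\ln(e\kappa)\rceil\big\}.$$

*(b) Assumption 1 holds, each cost is a sum of functions of single coordinates (as is automatic for $R=1$), and*

$$T=21+4\lceil\log_{3/2}\log_2(2\kappa^2)\rceil.$$

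*(c) $R=1$, the costs are only strictly convex and differentiable, $\Delta$ is known, and*

$$T=18+4\lceil\log_{3/2}\log_2(2N)\rceil.$$

*Moreover, under the hypotheses of (c), a randomized refinement with $T=22$ gives*

$$
\limsup_{k\to\infty}\ \mathbb E\|q^{[k]}-p^{\star[k]}\|\le88\,\Delta. \tag{7}
$$

In (a) and (b) the algorithm does not use $\Delta$. It therefore converges linearly if the optimum stops moving.

*Proof.* Part 1 reduces tracking to halving a static error. Parts 2–4 supply the refinements.

*Part 1: Reduction.* Feasibility follows from the projection. Define $r_{n+1}=r_n/2+T\Delta$. Suppose that the refinement in epoch $n$ returns a point within $r_n/2$ of $p^{\star[nT]}$ whenever its input has error $E\le r_n$.

Projection onto $\mathcal P^{[k]}$ does not increase the distance to $p^{\star[k]}$. By induction and Assumption 3, $\|c^{(n)}-p^{\star[nT]}\|\le r_n$. Hence, throughout epoch $n$,

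$$
\|q^{[k]}-p^{\star[k]}\|\le r_n+T\Delta. \tag{8}
$$

Since $r_n\le2^{-n}r_0+2T\Delta$, this gives (6).

*Part 2: Case (a).* Apply Lemma 1, and run the center-of-gravity method on $G$ over $\mathcal K$. After $t$ value and gradient evaluations, the best point $\nu$ found satisfies [18, Theorem 2.1]

$$
G(\nu)-\min_{\mathcal K}G\le(1-1/e)^{t/R}\Big(\max_{\mathcal K}G-\min_{\mathcal K}G\Big).
$$

Strong concavity in (3) gives $\frac\sigma2\|x(\nu)-p^\star\|^2\le G(\nu)-G(\nu^\star)$. Take $t=\lceil11R\ln(e\kappa)\rceil$ and return $x(\nu)$. Since $(1-1/e)^{11}<e^{-5}$,

$$
\|x(\nu)-p^\star\|^2\le20\kappa^5(e\kappa)^{-5}E^2\le E^2/4 .
$$

The other term in the minimum is the method of [8]. After $t$ accelerated projected gradient steps from $c$, the objective gap is at most $2LE^2/(t+1)^2$ [19, Theorem 4.4]. For $t=\lceil4\sqrt\kappa\rceil$, strong convexity then gives error at most $E/2$.

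*Part 3: Cases (b) and (c).* In (b), first let $R=1$. Lemma 1 gives an interval $\mathcal K=[\nu_-,\nu_+]$. Two more rounds give the bracket $a=x(\nu_-)$, $b=x(\nu_+)$, with both ends within $4\kappa^2E$ of $c$. Apply Lemma 2 with $r=E$ and $J=\lceil\log_{3/2}\log_2(2\kappa^2)\rceil$, for which $K_J\ge4\kappa^2$.

For $R>1$, the problem splits into $R$ scalar problems. They use the same type of query in each round, so they run simultaneously, and the error of each is halved.

In (c) the operator knows $r=r_n$. Take $a_i=\max\{\underline p_i,c_i-r\}$ and $b_i=\min\{\overline p_i,c_i+r\}$. Both ends are within $\sqrt N\,r$ of $c$, so Lemma 2 applies with $J=\lceil\log_{3/2}\log_2(2N)\rceil$.

*Part 4: Randomization.* Let $r=r_n\ge E$. Draw independent uniform variables $U_i\in(0,1)$ and put $z_i=c_i+2r\sqrt{U_i}$. The users with $z_i<\overline p_i$ report $f_i'(z_i)$. Let $\nu$ be the smallest report and obtain $b=x(\nu)$. If no user reports, put $b=\overline p$. Construct $a$ symmetrically. This takes four rounds.

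If $z_i>p_i^\star$ for all $i$, every report exceeds $\nu^\star$, and so $b\ge p^\star$. By a union bound,

$$
\Pr(b\not\ge p^\star)\le\|(p^\star-c)_+\|^2/(4r^2).
$$

Adding the symmetric bound shows that $a,b$ fails to be a bracket with probability at most $1/4$.

Next we bound the probability that $\|(b-c)_+\|>4r$. This event is impossible if $\|\overline p-c\|\le4r$. Otherwise, continuity gives a price $\bar\nu$ for which $v=(x(\bar\nu)-c)_+$ has norm $4r$. If $z_i<c_i+v_i$ for some $i$, that user reports a price below $\bar\nu$, and so $b\le x(\bar\nu)$. The probability that there is no such user is

$$
\prod_i\big(1-v_i^2/(4r^2)\big)_+\le e^{-4}.
$$

The same bound holds for $a$. Thus the hypotheses of Lemma 2 hold with $J=0$ with probability at least $3/4-2e^{-4}>2/3$, conditionally on the past. By (5), the operator can check them.

If they hold, it runs Algorithm 3 and sets $r_{n+1}=r_n/2+T\Delta$. Otherwise it returns $c$ and sets $r_{n+1}=r_n+T\Delta$. Then (8) always holds, and $\mathbb Er_{n+1}\le\frac23\mathbb Er_n+T\Delta$. The limiting expected error is at most $4T\Delta=88\Delta$. $\square$

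## 4. Lower Bound Statement

**Theorem 2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Take any deterministic algorithm that uses one round (2) per time step. It may know $\sigma$, $L$ and $\Delta>0$. Some problem sequence satisfying Assumptions 1–3 forces*

$$
\limsup_{k\to\infty}\|q^{[k]}-p^{\star[k]}\|\ge c_0\Delta\cdot
\begin{cases}
\ln\ln\min\{N,\kappa\},&R=1,\ \min\{N,\kappa\}\ge\kappa_0,\\[2pt]
\min\{\sqrt\kappa,\ R\ln\kappa/\ln R\},&R,N\ge2,\ \kappa\ge\kappa_0.
\end{cases}
$$

*Proof.* An adversary builds the sequence in phases of $T$ time steps, called instants $0,\dots,T-1$. It answers the $T$ rounds of a phase and then fixes costs consistent with its answers. Since the algorithm is deterministic, this defines a fixed sequence. It suffices to force the stated error at the end of each phase.

At the start of a phase, translate the coordinates so that the preceding optimum is $0$, and take $P=0$. Unused users get the box $\{0\}$ and the cost $\sigma\|x\|^2/2$. The others get the box $[-T\Delta,T\Delta]^R$, which contains every allocation reachable in $T$ moves of length $\Delta$. A feasible allocation at which their gradients agree is optimal. Queries about earlier phases are answered from costs already fixed, and impose no conditions below.

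Parts 1 and 2 treat $R=1$. Parts 3–5 treat $R\ge2$.

*Part 1: A game in the plane.* We specify a scalar cost by $f(0)=0$ and the graph of $f'$. A *cell* is an open rectangle $W\times I$, where $W\subset(0,\infty)$ is an interval of allocations and $I$ is an interval of prices. A *filling* is a continuous, strictly increasing, piecewise linear graph that joins two opposite corners of the cell and leaves $3/4$ of its area below. We need three facts.

1. *Completion.* Rescale the cell to $(0,1)^2$. An increasing polygonal path from $(0,0)$ to $(\alpha,\beta)$, with $\alpha\le1/8$ and $\beta\le5/8$, extends to a filling. To see this, continue it to $(1,1)$ through the point $(1-u(1-\alpha),\ \beta+u(1-\beta))$. The area below the graph is $A_0+(1-\alpha)(\beta+u(1-\beta))$, where $0\le A_0\le\alpha\beta$. This is at most $3/4$ for $u=1/8$ and at least $49/64$ for $u=7/8$, so some $u$ in between works. Both new segments have width at least $1/10$ and height at least $1/32$.

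2. *Invisibility.* The answer to $\psi$ is the intersection of the graph of $f'$ with $\Gamma=\{(x,\gamma):-\gamma\in\partial\psi(x)\}$. Suppose that the graph fills a cell, is fixed elsewhere, and that $\Gamma$ avoids the cell. Then the answer has $x\notin W$ and does not depend on the filling. This includes the value $f(x)$, because all fillings have the same area.

3. *Counting.* No two points of $\Gamma$ are strictly increasing in both coordinates. So $\Gamma$ meets at most one cell on each rising diagonal of a $4\times4$ grid, and at most 7 cells in all.

Users are *positive* or *negative*. For a negative user we describe the reflected cost $x\mapsto f(-x)$. An *active* user's graph is fixed except in one cell. This cell is $W\times I$ for positive users and $W\times(-I)$ for negative users. Initially $I=(-\Lambda/2,\Lambda/2)$, where $\Lambda$ is chosen below. Outside the initial cell, the graph has the smallest permitted slope.

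In each round, the adversary splits the middle quarter of $I$ into four equal intervals and takes four consecutive intervals in the first eighth of $W$. It selects one of the 16 products as the new $W\times I$. A user can stay active only if its query avoids its new cell. For such a user, the lower left corners of the old and new cells are joined by a segment, and the graph beyond the new cell is fixed by completion. By invisibility, its answer is now determined.

After $T$ rounds, $|I|=16^{-T}\Lambda$. All segments constructed inside the initial cells, here and below, have heights between $16^{-T}\Lambda/32$ and $\Lambda$.

*Part 2: One supplier.* Let $T\ge2$, and put

$$
\eta=32T^2,\qquad H_t=\eta^{6^{T-t}},\qquad n_0=H_0^2 .
$$

After $t$ rounds there will be $n_t$ active users of each sign, with

$$
W=(s_t,s_tH_t),\qquad n_ts_t^2=\big(\Delta/(7T)\big)^2 .
$$

In round $t+1$, use the intervals $(s_tH_{t+1}^j,\ s_tH_{t+1}^{j+1})$ for $j=1,\dots,4$. By counting, some choice of cell is met by at most $14n_t/16$ queries. At least $n_t/8$ users of each sign avoid it. For that choice put $s_{t+1}=s_tH_{t+1}^j$, and keep exactly $n_{t+1}=n_tH_{t+1}^{-2j}$ users of each sign active. This number is a positive integer, since the total reduction is a power of $\eta$ not exceeding $H_0^{8/5}$.

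The other active users are retired. Put $\delta=s_0/n_0$. A retired user's graph runs from the corner of its old cell to abscissa $2s_t$ at relative height $3/8$, then to abscissa $2s_t+\delta$ at relative height $5/8$, and is then completed.

Let $\nu$ be the midpoint of the final $I$. A user retired in round $t+1$ has marginal cost $\nu$ at an allocation of its own sign, with magnitude in $[2s_t,2s_t+\delta]$. Equal numbers of each sign retire in each round. So the sum $\iota$ of these allocations satisfies $|\iota|\le n_0\delta\le s_T$.

For $\chi\in\{0,1\}$ and instant $t$, put $v_t=(3+4\chi Tt)s_T$. Fill each remaining cell by a segment to mid-height, followed by completion. The segment ends at abscissa $v_t$ for positive users and $v_t+\iota/n_T$ for negative users. Both abscissas lie in $[2s_T,\eta s_T/8]$, so completion applies. The allocations with marginal cost $\nu$ now sum to zero and are therefore optimal.

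At instant $0$, the optimum has squared norm at most

$$
\sum_{t<T}2n_t(3s_t)^2+2n_T(4s_T)^2=\frac{18T+32}{49T^2}\Delta^2\le\Delta^2 .
$$

Each later move has length $4\chi Ts_T\sqrt{2n_T}=4\sqrt2\,\chi\Delta/7\le\Delta$. The two values of $\chi$ give identical answers, so one of them forces a final error of at least $\frac25(T-1)\Delta$.

All segments have widths in $[\delta,s_0H_0]$. With $\Lambda=32\cdot16^T\sigma s_0H_0$, all slopes lie between $\sigma$ and $32\cdot16^TH_0^3\sigma\le H_0^4\sigma$. The construction is thus admissible whenever

$$
\min\{N,\kappa\}\ge H_0^4=(32T^2)^{4\cdot6^T}.
$$

Taking the largest such $T$ proves the first bound.

*Part 3: Hiding a drift.* From now on we use two users. Put $F_1(x)=f_1(x)$ and $F_2(x)=f_2(-x)$. The optimum is $(x,-x)$, where $x$ minimizes $F_1+F_2$. All functions below have Lipschitz gradients, and "curvature" refers to the eigenvalues of the Hessian, which exists almost everywhere. An answer (2) is unchanged if the cost is replaced by another strongly convex cost with the same value and gradient at the answer point.

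A *$(T,C)$-strategy in dimension $d$* does the following for any prescribed $\mu>0$:

- It answers $T$ rounds consistently with two time-independent functions $h_1,h_2$ on $\mathbb R^d$, of curvature in $[\mu,C\mu]$.
- The minimizer $v$ of $h_1+h_2$ satisfies $\|v\|\le\Delta/2$.
- Every answer point is at distance at least $\Delta/C$ from $v$.

Fix a smooth radial cutoff $\varphi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. On $\mathbb R^R$ put $\Phi(x)=x_R\varphi(x)$. One absolute constant $C_0\ge1$ bounds $\|\nabla\varphi\|$ and the operator norms of $\nabla^2\varphi$ and $\nabla^2\Phi$ in every dimension.

We claim that a $(T,C)$-strategy in dimension $d<R$ forces error $(T-1)\Delta/2$, provided that

$$
\kappa\ge64C_0^2T^2C^3. \tag{9}
$$

Write $x=(x',x'')$ with $x'\in\mathbb R^d$, and put $w=\Delta/C$, $Y=4C_0T\Delta$ and $\mu=2\sigma Y^2/w^2$. Answer according to $F_i=h_i(x')+\sigma\|x''\|^2$. This is possible because a query $\psi$ to $F_i$ amounts to the closed proper convex query $\min_{x''}\{\psi(\cdot,x'')+\sigma\|x''\|^2\}$ to $h_i$.

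After the $T$ rounds, subtract from $F_1$ at instant $t$ the function

$$
4\sigma a_tY\,\Phi\Big(\frac{x'-v}{w},\frac{x''}{Y}\Big),\qquad a_t=\frac{\chi t\Delta}{\sqrt2},\quad\chi\in\{0,1\}.
$$

This function and its gradient vanish at every answer point. Its Hessian lies between $\pm\operatorname{diag}(\frac\mu2I,\sigma I)$. So the curvature stays in $[\sigma,2C\mu]$, which lies in $[\sigma,L]$ by (9).

Since $a_t/Y\le1/4$, the gradient of $F_1+F_2$ vanishes at $(v,0)+a_te_R$, where $e_R$ is the last unit vector. Assumption 3 therefore holds. The two choices of $\chi$ give identical answers and final optima at distance $(T-1)\Delta$. This proves the claim.

For $d=1$, play the game of Part 1 with one user of each sign. Start from $W=(0,\Delta/2)$ and use the relative intervals $(j/40,(j+1)/40)$ for $j=1,\dots,4$. Two queries meet at most 14 cells, so both users can stay active. At the end, fill both cells by a segment to the relative point $(1/8,1/2)$, followed by completion.

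The abscissa $v$ of that point minimizes $h_1+h_2$ and is at distance at least $40^{-T}\Delta/16$ from all answers. All segment widths lie between $40^{-T-1}\Delta/2$ and $\Delta/2$. After scaling $\Lambda$, this is a $(T,\,1280\cdot640^T)$-strategy. By (9), the error is $\Omega(\Delta\ln\kappa)$ for every $R\ge2$. This settles $R\le6$.

*Part 4: A chain.* Let $n\ge2$ and work in dimension at least $3n$. For orthonormal $u_1,\dots,u_n$, put $\xi_j=u_j^Tx$ and $\xi_0=\varepsilon$, and define

$$
S_i(x)=\|x\|^2+16n^2\sum_{\substack{1\le j\le n\\ j\equiv i\ (\mathrm{mod}\ 2)}}(\xi_j-\xi_{j-1})^2,\qquad i=1,2 .
$$

Each $S_i$ has the form $\|Ax-b\|^2$ with $\|A\|\le6n$ and $\|b\|\le4n\varepsilon$. This remains true if terms of the sum are omitted. At $\bar x=\varepsilon\sum_ju_j$ we have $S_1+S_2=2n\varepsilon^2$. By Cauchy–Schwarz,

$$
(S_1+S_2)(v)\le3n\varepsilon^2\ \Longrightarrow\ \|v\|\le\sqrt{3n/2}\,\varepsilon\ \text{ and }\ |u_j^Tv-\varepsilon|\le\tfrac{\sqrt3}4\varepsilon<\tfrac\varepsilon2\ \text{ for all }j. \tag{10}
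$$

The vectors can be chosen during play. In round $t<n$:

1. Answer the user that does not own term $t$, omitting its terms $j>t$.
2. Choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all answer points since the chain began.
3. Answer the other user, again omitting its terms $j>t$.

After the last round, choose the remaining vectors orthogonal to all these answer points. An omitted term involves only vectors chosen after the answer, so it vanishes there together with its gradient. The answers are thus consistent with the full $S_1,S_2$. After $t$ rounds they are all orthogonal to $u_{t+1},\dots,u_n$.

Now take $n=\lfloor\min\{R/3,\sqrt\kappa/6\}\rfloor$ and assume $n\ge2$. Put $T=\lfloor n/2\rfloor$ and $\varepsilon=\Delta/\sqrt{3n}$. At instant $t$ use $F_i=\frac\sigma2S_i$, with $\xi_0$ replaced by $(t+1)\varepsilon$. The curvature lies in $[\sigma,L]$. The minimizer is $(t+1)v$, where $v$ satisfies (10), so the drift is $\sqrt2\|v\|\le\Delta$.

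Choose $u_{T+1},\dots,u_n$ orthogonal also to the last allocation dispatched to user 1. The final error is then at least

$$
T\sqrt{n-T}\,\varepsilon/2\ge T\Delta/5=\Omega\big(\Delta\min\{R,\sqrt\kappa\}\big). \tag{11}
$$

*Part 5: Nested chains.* Let $R\ge7$, $d=R-1$, $n=\lfloor d/3\rfloor$ and $\mu_\ell=2\mu(74n^2)^\ell$. We play stages of $n-1$ rounds. After $\ell$ stages we maintain functions $h_1,h_2$, consistent with all answers, such that:

- their curvature lies in $[\mu,\mu_{\ell+1}]$;
- on an open ball of radius $w_\ell$ about the minimizer of $h_1+h_2$, their curvature is at least $\mu_\ell$;
- this ball contains no answer point.

Start with $h_i=\mu\|x\|^2$ and $w_0=\Delta/2$. For the next stage, move the origin to the center of the current ball, and put

$$
M=\mu_{\ell+1},\qquad w=w_\ell,\qquad\zeta=\frac{\mu_\ell\,w}{76C_0nM},\qquad\varepsilon=\frac{\zeta}{22n^2}.
$$

Let $\Theta(s)=s$ for $s\le\zeta^2$, and $\Theta(s)=2\zeta\sqrt s-\zeta^2$ otherwise. Define

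$$
\tilde h_i(x)=h_i(x)+M\varphi(x/w)\,\Theta(S_i(x)).
$$

The added term and its gradient vanish at all earlier answer points.

The function $\Theta\circ S_i$ has curvature in $[0,72n^2]$ and gradient norm at most $12n\zeta$. On the ball its value is at most $2\zeta(\zeta+6nw)\le14n\zeta w$. So the terms of $\nabla^2\tilde h_i$ that contain derivatives of $\varphi$ have total norm at most $38C_0Mn\zeta/w=\mu_\ell/2$. Hence $\tilde h_i$ has curvature in $[\mu,\mu_{\ell+2}]$.

These bounds also hold with terms of $S_i$ omitted. We can therefore answer $n-1$ rounds as in Part 4, with all new answer points orthogonal to $u_n$.

For $\|x\|\le3n\varepsilon$ we have $\|x\|\le w/2$ and $\sqrt{S_i}\le4n\varepsilon+18n^2\varepsilon\le\zeta$. In this region $\tilde h_i=h_i+MS_i$, whose curvature is at least $\mu_{\ell+1}$.

Let $v$ minimize $h_1+h_2+M(S_1+S_2)$. The sum $h_1+h_2$ is minimal at $0$ and exceeds its minimum by at most $Mn\varepsilon^2$ at $\bar x$. Comparing $v$ with $\bar x$ gives the hypothesis of (10). So the open ball of radius $w_{\ell+1}=\varepsilon/2$ about $v$ lies in the region $\|x\|<3n\varepsilon$, and $v$ also minimizes $\tilde h_1+\tilde h_2$. This ball lies in the old one and has $u_n^Tx>0$ throughout, so it contains no answer point. The three properties are restored.

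The ratio $w_\ell/w_{\ell+1}$ is an absolute constant times $n^5$. Thus $\ell\ge1$ stages give an $(\ell(n-1),\,n^{C_1\ell})$-strategy, and (9) holds whenever $\kappa\ge R^{C_2\ell}$. Here $C_1$ and $C_2$ are absolute constants.

If $\kappa\ge R^{C_2}$, take $\ell=\lfloor\ln\kappa/(C_2\ln R)\rfloor$. Part 3 then gives error $\Omega(\Delta R\ln\kappa/\ln R)$.

If $\kappa_0\le\kappa<R^{C_2}$ with $\kappa_0$ sufficiently large, then both $R$ and $\kappa$ are large enough for (11). Since $R\ln\kappa/\ln R<C_2R$ in this range, (11) completes the proof. $\square$

## 5. Numerical Comparison

The table evaluates the coefficient of $\Delta$ in each limiting bound. These are values of formulas, not simulation results. The first row is the most favorable case for [1], in which the multipliers do not move.

| | $\kappa=10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Bound of [1], at least | 20 | 200 | 2000 | 20000 |
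| Theorem 1(a), $R=2$ | 120 | 678 | 981 | 1287 |
| Theorem 1(b), separable costs | 147 | 171 | 183 | 183 |
| Bound (7), $R=1$, in expectation | 88 | 88 | 88 | 88 |

Our constants are not optimized, and the bound of [1] can be smaller for well-conditioned problems with slowly moving multipliers. The first row grows with $\Delta_\lambda$, while the others do not depend on it.

## 6. Conclusions

Under the assumptions of [1], with the bound on the multiplier drift removed, feasible tracking is possible with error $O(\min\{\sqrt\kappa,R\log\kappa\}\Delta)$. In this class the optimal deterministic error is $\Theta(\Delta\log\log\min\{N,\kappa\})$ for one supplier and $\Theta(\Delta\log\kappa)$ for every fixed $R\ge2$. With one supplier, randomization removes the dependence on both $N$ and $\kappa$. When $R$ grows, a factor of at most $O(\log R)$ remains between our upper and lower bounds.
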